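# How Many Links Can One-Way Communication Save in Robust Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Panagou determined the fewest edges with which an undirected graph on $n$ nodes attains the maximum robustness $\lceil n/2\rceil$. Resilient consensus also works over one-way links, and we determine how far such links improve their result. Let $a(n,r)$ be the fewest arcs in an $r$-robust digraph on $n=2r-1+k$ nodes, and let $r$ be large. (a) At maximum robustness, $a(n,r)=r(n+r)-\Theta(n)$, so their graphs are optimal among all digraphs up to $O(n)$ arcs. One level lower, $a(n,r)=r(n+r)-\Theta(n\log\log n)$, which no undirected graph matches. We find the order of the subtracted term for every $0\le k\le r/2$. (b) We determine $a(n,r)$ up to $o(r^2)$, uniformly in $n$. In particular, $a(n,r)=rn+(\frac12+o(1))r^2$ for all $n\ge 3r$. The matching constructions are probabilistic.

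**Index Terms:** Resilient consensus, network robustness, directed graphs, extremal graph theory.

## I. Introduction

The W-MSR algorithm lets normal agents reach consensus despite misbehaving neighbors, provided that the communication network is sufficiently robust [1]. For example, $(2F+1)$-robustness suffices when each normal agent hears at most $F$ Byzantine agents. Every link carries a message in every round, so one wants the required robustness with as few links as possible.

Checking robustness is coNP-complete [2], and much of the literature therefore studies particular constructions. These include attaching new nodes to a robust core [1], circulant digraphs [3], $F$-elemental graphs [4], and random $K$-out graphs [5]. Lee and Panagou [6], [7] proved optimality results at the maximum level $\gamma=\lceil n/2\rceil$. An undirected $\gamma$-robust graph needs $3\gamma(\gamma-1)/2$ edges for odd $n$ and $\lfloor(\gamma(3\gamma-2)+2)/2\rfloor$ edges for even $n$. Their Minimal Edge Robust Graphs (MERGs) attain these numbers.

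Their lower bounds use the symmetry of the links, whereas the guarantees of [1] hold for digraphs. For digraphs, the best general lower bound we know of is $rn$, from the minimum in-degree [1]. Attaching nodes to a MERG gives the upper bound $r(n+r-2)$. This leaves a gap of about $r^2$, which at maximum robustness is a third of all arcs.

The size of the true saving is governed by an extremal problem close to the Erdős–Sauer problem on regular subgraphs. Pyber, Rödl and Szemerédi [8] constructed graphs with $\Omega(n\log\log n)$ edges and no $3$-regular subgraph. Janzer and Sudakov [9] proved this order optimal, and Chakraborti, Janzer, Methuku and Montgomery [10] treated growing degrees. We adapt ideas from these works, as indicated below, but do not use their theorems.

### Contributions

Write $n=2r-1+k$ and $\sigma(n,r)=r(n+r)-a(n,r)$. For large $r$ we prove the following.

1. For $k\in\{0,1\}$, which is maximum robustness, $\sigma(n,r)=\Theta(r)$.
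2. For $2\le k\le r/2$, with absolute implied constants,
$$\sigma(n,r)=\Theta\Big(k^2r\,\ln\Big(1+\frac1k\ln\frac rk\Big)\Big).$$
3. Uniformly in $k\ge0$, with $\kappa=\min\{1,k/r\}$,
$$\sigma(n,r)=\Big(\frac{\kappa^2}{2}+\kappa\ln\frac1\kappa+o(1)\Big)r^2.$$

Section II states the problems. Sections III and IV give the bounds and constructions for items 1 and 2, and Sections V and VI do so for item 3. Section VII makes comparisons, and Section VIII concludes.

## II. Background and Problem Statement

### A. Notation

A digraph $\mathcal D=(V,\mathcal E)$ has no loops or parallel arcs. An undirected edge counts as two opposite arcs. Node $v$ *hears* $u$ if $(u,v)\in\mathcal E$. We write $\mathcal N_v$ for the set of nodes that $v$ hears, and put
$$d_v=|\mathcal N_v|,\qquad M_v=V\setminus(\mathcal N_v\cup\{v\}),\qquad h_v=|M_v|.$$
Throughout,
$$r\ge2,\qquad |V|=n=2r-1+k,\qquad k\ge0,\qquad q=k+1.$$
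Thus $r=\gamma$ for $k\in\{0,1\}$, and $r=\gamma-1$ for $k\in\{2,3\}$.

Implied constants are absolute unless a parameter is declared fixed, and $0\ln0=0$. We use Hoeffding's inequality in the following form: a sum of $m$ independent indicators deviates from its mean by at least $b$ in a given direction with probability at most $e^{-2b^2/m}$.

### B. Robust Digraphs

**Definition 1 ($r$-robust [1]).** A nonempty set $S\subseteq V$ is *$r$-reachable* if $|\mathcal N_v\setminus S|\ge r$ for some $v\in S$. A digraph is *$r$-robust* if, of any two disjoint nonempty sets, at least one is $r$-reachable.

**Definition 2 (saving).** Let $a(n,r)$ be the minimum number of arcs in an $r$-robust digraph on $n$ nodes. The *saving* is $\sigma(n,r)=r(n+r)-a(n,r)$.

**Lemma 1.**

1. In an $r$-robust digraph, every nonempty set of at most $r-1$ nodes is $r$-reachable. In particular, $d_v\ge r$ for all $v$.
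2. The saving $\sigma(n,r)$ is nondecreasing in $n$, and $3r-2\le\sigma(n,r)\le r^2$.

*Proof.* The complement of a set of at most $r-1$ nodes is not $r$-reachable. This gives part 1 and $\sigma\le r^2$.

Adding a node $v$ that hears $r$ old nodes preserves $r$-robustness [1]. Indeed, $\{v\}$ is $r$-reachable, and from any other set we may delete $v$. Hence $a(n+1,r)\le a(n,r)+r$.

For $n=2r-1$, we use a directed version of the construction in [4]. Let $r-1$ hubs hear all other nodes. Arrange the remaining $r$ nodes on a directed cycle, and let them also hear all hubs. Of two disjoint nonempty sets, one has at most $r-1$ nodes. It contains a hub or a node whose predecessor lies outside it, so it is $r$-reachable. This digraph has $3r^2-4r+2=r(n+r)-(3r-2)$ arcs. ∎

### C. Problem Statement

**Problem 1.** Find the order of $\sigma(n,r)$ at and near maximum robustness.

**Problem 2.** Find $\sigma(n,r)$ up to $o(r^2)$ for all $n\ge2r-1$.

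For each problem, we first bound the arc count from below and then give a matching construction.

## III. Bounds on Arc Counts Near Maximum Robustness

We reduce Problem 1 to a question about the sets $M_v$. Families of sets may have repeated members, and $\|\mathcal F\|$ denotes the sum of the sizes of the members of $\mathcal F$.

**Definition 3 (sparse family).** A set $T$ *$q$-hits* a set $M$ if $|M\cap T|\ge q$. A family is *$(q,\alpha)$-sparse* if every set $T$ $q$-hits at most $\alpha|T|$ of its members.

Put $R=r+q$, $c_v=1-h_v/R$ and $c(U)=\sum_{v\in U}c_v$. In an $r$-robust digraph, $h_v\le n-1-r<R$, so $0<c_v\le1$.

**Lemma 2.** Let $\mathcal D$ be $r$-robust with $q\le r/100$. Then there is a set $L\subseteq V$ with $c_v>1/20$ for all $v\in L$, such that
$$c(U)\le|T|\quad\text{whenever } U\subseteq L \text{ and } T\subseteq V \text{ $q$-hits } M_v \text{ for all } v\in U, \tag{1}$$
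and
$$|\mathcal E|\ge r(n+r)-12qr-\sum_{v\in L}h_v. \tag{2}$$

*Proof.* Let $Q=\{v:c_v\le1/20\}$. Consider pairs $(U_0,T_0)$ in which $U_0\subseteq V\setminus Q$ and $T_0\subseteq V$ $q$-hits $M_v$ for all $v\in U_0$. Choose one maximizing $c(U_0)-|T_0|$. The empty pair is allowed, so $c(U_0)\ge|T_0|$.

Put $L=V\setminus(Q\cup U_0)$. If $(U,T)$ violated (1), then $(U_0\cup U,T_0\cup T)$ would be a better pair. Thus (1) holds.

We claim that
$$\sum_{v\in Q\cup U_0}h_v\le R(r+5q). \tag{3}$$
Suppose not, and define $\Phi(S)=|S|-c(S\cap Q)$. Then
$$\Phi\big((Q\cup U_0)\setminus T_0\big)\ge|Q|+|U_0|-c(Q)-c(U_0)>r+5q.$$
Deleting a node lowers $\Phi$ by at most $1$. Hence some $S\subseteq(Q\cup U_0)\setminus T_0$ satisfies
$$r+5q<\Phi(S)\le r+5q+1.$$
Write $s=|S|$ and $\Gamma=c(S\cap Q)$, so that $s=\Phi(S)+\Gamma>R$.

Call $v\in S$ *settled* if $|M_v\setminus S|\ge q$. All nodes of $S\cap U_0$ are settled, because $S$ avoids $T_0$. An unsettled node $v$ therefore lies in $Q$. It satisfies $|M_v\cap S|\ge h_v-q+1=r+1-Rc_v$, so
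$$\pi_v:=\frac{|S\setminus M_v|}{s}\le c_v+\frac\Gamma s+\frac{5q}s.$$
Each of the three terms is at most $1/20$. Thus $\pi_v<1/4$, and the sum of $\pi_v$ over the unsettled nodes is at most $2\Gamma+5q$.

Choose a uniformly random set $Y\subseteq S$ of size $2q$. It fails to $q$-hit $M_v$ only if $q+1$ of its elements lie outside $M_v$. For unsettled $v$, this has probability at most
$$\binom{2q}{q+1}\pi_v^{q+1}\le2^{2q-1}4^{-q}\pi_v=\pi_v/2.$$
So some $Y$ fails for at most $\Gamma+5q/2$ unsettled nodes. Delete these nodes and $Y$ from $S$. More than $r$ nodes remain.

Let $S'$ consist of $r-1$ of the remaining nodes. Every $v\in S'$ has $|M_v\setminus S'|\ge q$, so it hears at most $(n-r+1)-q=r-1$ nodes outside $S'$. This contradicts Lemma 1 and proves (3).

Finally, $|\mathcal E|=n(n-1)-\sum_vh_v$, and
$$n(n-1)-R(r+5q)=r(n+r)-(3qr+8r+4q^2+5q-6).$$
The last bracket is at most $12qr$, which gives (2). ∎

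It remains to bound $\sum_{v\in L}h_v$. The answer changes between $q=2$ and $q=3$.

### A. Case 1: Maximum Robustness

**Lemma 3.** If $k\in\{0,1\}$ and $r\ge200$, then $\sigma(n,r)=O(r)$.

*Proof.* Take an $r$-robust digraph and the set $L$ of Lemma 2. Since $q\le2$, inequality (1) applies whenever $T$ $2$-hits the sets in question.

For distinct $x,y\in V$, an *$x$–$y$ chain* is a sequence of distinct nodes $v_1,\dots,v_\ell\in L$ such that $x\in M_{v_1}$, $y\in M_{v_\ell}$, and consecutive sets $M_{v_i}$ intersect. Its *weight* is $\sum_ih_{v_i}$. It is *cheap* if its weight is at most $39R/40$. Chains are *disjoint* if they share no term $v_i$.

Every $x$–$y$ chain has a minimal one as a subsequence. In a minimal chain, $x$ lies only in the first set, $y$ lies only in the last, and nonconsecutive sets are disjoint. Hence $x$, $y$ and one point from each of the $\ell-1$ consecutive intersections together $2$-hit all its sets.

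*Step 1: no pair is joined by 81 disjoint cheap chains.* Otherwise, take the chains minimal and let $U$ be the set of their terms. The observation above gives a $2$-hitting set $T$ with $|T|\le|U|-79$. But $c(U)\ge|U|-81\cdot\frac{39}{40}>|U|-79$, contradicting (1).

*Step 2: no pair is joined by more than $J_0=25680$ disjoint chains.* Take $J$ disjoint minimal $x$–$y$ chains. At least $J-80$ are not cheap. From each of these, take the shortest initial segment of weight greater than $R/40$. Since $h_v<19R/20$ on $L$, its weight is at most $39R/40$.

No point lies in three sets of a segment. Each segment therefore covers more than $R/80$ points, at least $R/160$ of which differ from $x$. For each such point $z$, the segment contains a cheap $x$–$z$ chain. By Step 1, at most 80 segments cover $z$. Hence $(J-80)R/160\le80n\le160R$, so $J\le J_0$.

*Step 3: a standard induction on cuts.* For nonempty $A\subseteq V$, put
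$$\mu(A)=\sum_{v\in L}\max\{|M_v\cap A|-1,\,0\}.$$
We show that $\mu(A)\le J_0(|A|-1)$. This is clear for $|A|=1$.

Otherwise, pick distinct $x,y\in A$. By Step 2 and Menger's theorem, some set $B\subseteq L$ of at most $J_0$ nodes meets every $x$–$y$ chain. Let $A_1$ consist of $x$ and the points of $A$ joined to $x$ by a chain avoiding $B$. Let $A_2=A\setminus A_1$, which contains $y$. Only the sets $M_v$ with $v\in B$ can meet both parts. Thus $\mu(A)\le\mu(A_1)+\mu(A_2)+J_0$, completing the induction.

Consequently $\sum_{v\in L}h_v\le\mu(V)+n=O(n)$, and (2) finishes the proof. ∎

### B. Case 2: Below Maximum Robustness

For $2\le k\le r/2$, define
$$\Lambda=k\ln\Big(1+\frac1k\ln\frac rk\Big),\qquad\text{so that}\qquad \ln\Big(1+\ln\frac rk\Big)\le\Lambda\le\ln\frac rk. \tag{4}$$

**Lemma 4.** Let $n\ge 4q$. Every $(q,20)$-sparse family $\mathcal F$ of at most $n$ subsets of an $n$-set satisfies
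$$\|\mathcal F\|=O\Big(qn+q^2n\ln\Big(1+\frac1q\ln\frac nq\Big)\Big).$$

We prove Lemma 4 by an entropy argument in the Appendix.

**Corollary 1.** If $k\ge2$ and $q\le r/100$, then $\sigma(n,r)=O(kr\Lambda)$.

*Proof.* By (1) and $c_v>1/20$, the family $(M_v)_{v\in L}$ is $(q,20)$-sparse. Apply Lemma 4 and (2), using $q\le2k$, $n\le3r$, $n/q\le(r/k)^2$ and $\Lambda\ge1$. ∎

## IV. Construction Near Maximum Robustness

We first build large sparse families. The layering follows Pyber, Rödl and Szemerédi [8], whose construction was extended to growing parameters in [10]. We need a different property from theirs, and the constant $1$ in the next lemma is essential to its use.

**Lemma 5.** Let $q=k+1\ge3$ and $N\ge q$. There is a $(q,1)$-sparse family $\mathcal F$ of at most $N$ subsets of an $N$-set with
$$\|\mathcal F\|\ge\frac{qN}5\Big(\frac k{30}\ln\Big(1+\frac1k\ln\frac Nq\Big)-1\Big).$$

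*Proof.* Put $g=\lfloor q/3\rfloor\ge q/5$, $\theta=1.8/k\le0.9$ and $X=\ln(N/q)$. Define
$$x_0=0,\qquad x_{i+1}=\frac{x_i+10}{1-\theta},\qquad\text{so that}\qquad x_i=\frac{10}\theta\big((1-\theta)^{-i}-1\big).$$
Let $\ell$ be the last index with $x_\ell\le X$. Since $-\ln(1-\theta)\le3\theta$ and the logarithm is concave,
$$\ell\ge\frac{\ln(1+\theta X/10)}{3\theta}-1\ge\frac k{30}\ln\Big(1+\frac Xk\Big)-1.$$

For $1\le i\le\ell$, layer $i$ has $m_i=\lceil Ne^{-x_i}\rceil$ members, so $q\le m_i\le2Ne^{-x_i}$. Each point joins a uniformly random set of $g$ members in each layer, and all these choices are independent. There are at most $N$ members in total, and $\|\mathcal F\|=gN\ell$. It remains to prove sparsity.

Fix a set $T$ of size $t\ge1$ and put $y=\ln(N/t)$. We count the members that $T$ $q$-hits in three groups of layers.

- The layers with $x_i\ge y+5$ have at most $2te^{-5}/(1-e^{-10})<t/50$ members altogether.
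- In the last layer with $x_i<y+5$, if there is one, at most $gt/q\le t/3$ members are $q$-hit.
- Every earlier layer has $x_{i+1}<y+5$, and hence $y-x_i>\theta y+5$.

Summing over the third group and using $\binom tq\le(et/q)^q$ and $eg\le q$, we get
$$\mu:=\sum_im_i\binom tq\Big(\frac g{m_i}\Big)^q\le t\sum_i\Big(\frac t{m_i}\Big)^k\le2t\,e^{-1.8y-10}.$$
A point joins $j$ specified members of layer $i$ with probability at most $(g/m_i)^j$. So the probability that at least $u=\lceil0.6t\rceil$ members of the third group are $q$-hit is at most
$$\frac{\mu^u}{u!}\le\big(10e^{-1.8y-10}\big)^{0.6t}\le e^{-(y+4)t}.$$

There are at most $e^{(y+1)t}$ sets of size $t$, and $\sum_{t\ge1}e^{-3t}<1$. Hence, for some outcome, every $T$ $q$-hits at most $(\frac1{50}+\frac13+\frac35)|T|\le|T|$ members. ∎

We now solve Problem 1.

**Theorem 1.** Let $r$ be sufficiently large and $n=2r-1+k$.

- If $k\in\{0,1\}$, then $\sigma(n,r)=\Theta(r)$.
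- If $2\le k\le r/2$, then $\sigma(n,r)=\Theta\big(k^2r\ln(1+\frac1k\ln\frac rk)\big)$.

*Proof.* The first statement follows from Lemmas 1 and 3. For the second, suppose first that $2\le k\le r/C_0$, where $C_0$ is a large absolute constant. Corollary 1 gives the upper bound on $\sigma$.

**Construction.** Split $V$ into a set $W$ of $r+q$ hubs and a set $P$ of $N=r-2$ other nodes. Take the family $\mathcal F$ of Lemma 5 on $P$, and assign its members to distinct hubs as their sets $M_w$. For the remaining hubs, put $M_w=\emptyset$. Each hub $w$ hears all other nodes except those in $M_w$. Each node of $P$ hears exactly $W$.

**Robustness.** Suppose that two disjoint nonempty sets are not $r$-reachable. At least $k$ hubs hear all other nodes. If one of the sets contains such a hub, then at most $r-1$ nodes lie outside that set. If neither does, their sizes sum to at most $n-k=2r-1$. In both cases one of the sets, say $S$, has at most $r-1$ nodes.

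Put $U=S\cap W$, $T=P\setminus S$ and $j=|V\setminus S|-r+1\ge q$. From $|V\setminus S|=r+q-|U|+|T|$ we get
$$|U|=|T|-(j-q)+1.$$
The set $U$ is nonempty, since otherwise a node of $S$ would hear $r+q$ nodes outside $S$.

Each $w\in U$ hears at most $r-1$ nodes outside $S$, so $|M_w\cap T|\ge j$. Delete any $j-q$ points from $T$. The resulting set has $|U|-1$ points and $q$-hits $|U|$ members of $\mathcal F$. This contradicts sparsity.

**Arc count.** The digraph has
$$(r+q)(n+r-3)-\|\mathcal F\|\le r(n+r)+4qr-\|\mathcal F\|$$
arcs. By (4), we can make $\Lambda$ exceed any given constant by choosing $C_0$ large. Since $N\ge r/2$ and $N/q\ge\sqrt{r/k}$, Lemma 5 gives
$$\sigma(n,r)\ge\frac{qr}{10}\Big(\frac\Lambda{60}-1\Big)-4qr=\Omega(kr\Lambda).$$

Finally, let $r/C_0<k\le r/2$. Here $kr\Lambda=\Theta(r^2)$ by (4). Lemma 1 gives $\sigma\le r^2$. Monotonicity in $n$ and the case $k=\lfloor r/C_0\rfloor$ give $\sigma=\Omega(r^2)$. ∎

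**Remark 1.** The MERGs of [7] have $3\gamma^2-O(\gamma)$ arcs, so no $\gamma$-robust digraph improves on them by more than $O(n)$ arcs. This linear bound on the saving fails as soon as $r<\gamma$. For $r=\gamma-j$ with any fixed $j\ge1$, the saving is $\Theta(n\log\log n)$. For $\ln r\le k\le r/2$, it is $\Theta(kr\ln(r/k))$.

## V. Bounds on Arc Counts for Arbitrary $n$

We turn to Problem 2. Put $\kappa=\min\{1,k/r\}$ and
$$f_\kappa(z)=\frac z{\min\{1,\kappa+z\}},\qquad \psi(\kappa)=\int_0^1f_\kappa(z)\,dz=1-\frac{\kappa^2}2+\kappa\ln\kappa.$$
The function $f_\kappa$ is nondecreasing on $(0,1]$ with values in $[0,1]$, so its Riemann sums converge uniformly in $\kappa$. In this section and the next, $b=\lceil3r^{2/3}\rceil$.

Since $n$ may be arbitrarily large compared with $r$, we cannot take a union bound over all nodes. We first eliminate the nodes of in-degree exactly $r$, in the spirit of the contraction argument in [14]. This uses the following result.

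**Lemma 6 ([11], [12]).** There is an absolute constant $t_0$ such that every digraph without two node-disjoint directed cycles can be made acyclic by deleting at most $t_0$ nodes.

**Lemma 7.** As $r\to\infty$, we have $a(n,r)\ge rn+\psi(\kappa)r^2-o(r^2)$, uniformly in $n\ge2r-1$.

*Proof.* Let $\mathcal D$ be $r$-robust. Since $\psi\le1$, we may assume that $\sum_v(d_v-r)\le r^2$.

Fix $\varepsilon>0$, take an integer $u$ with $\varepsilon r\le u\le r$, and put $i=r-u$. List the nodes by nonincreasing in-degree. Let $I$ consist of the first $i$ nodes, and let $d$ be the in-degree of the next one. We will show that
$$d-r\ge\max\Big\{u,\frac{ur}{k+u}\Big\}-o(r)=rf_\kappa(u/r)-o(r), \tag{5}$$
uniformly in $u$ and $n$. All in-degrees are at least $r$, so summing (5) over $u$ gives $\sum_v(d_v-r)\ge(\psi(\kappa)-\varepsilon-o(1))r^2$. This proves the lemma.

**First part: $d\ge r+u-3b$.** Suppose instead that $d+i<2r-3b$.

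A directed cycle whose nodes all have in-degree $r$ is not $r$-reachable, so no two such cycles are disjoint. By Lemma 6, some set $F$ of at most $t_0$ nodes meets them all. Put
$$V'=V\setminus(I\cup F),\qquad Z=\{v\in V':d_v=r\},\qquad A=V'\setminus Z.$$
Then $Z$ induces an acyclic digraph, and $|A|\le r^2$. Every node of $V'$ hears at least $u-t_0>0$ nodes of $V'$, so $A\ne\emptyset$.

Give distinct labels to the nodes of $A$ and the nodes of $V'$ that they hear. This uses at most $3r^3$ labels. Now process $Z$ in an order in which each node precedes all nodes of $Z$ that it hears. When a node $z$ is processed:

- If $z$ is unlabeled, do nothing.
- If $z$ is labeled and hears an unlabeled node of $V'$, copy the label of $z$ to one such node.
- Otherwise, call $z$ *terminal*.

At all times, the labeled nodes that are still unprocessed, including those of $A$, have distinct labels. Consequently each label occurs on at most one terminal node. Also, a terminal node and its in-neighbors in $V'$ all have distinct labels.

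Color each label red or blue independently and uniformly, and give each labeled node the color of its label. With probability $1-o(1)$, all of the following hold.

- Both colors occur, since there are at least $u-t_0$ labels.
- Every terminal node hears a node of its own color. This fails with probability at most $3r^32^{-(u-t_0)}$.
- For every $v\in A$, at most $\frac12|\mathcal N_v\cap V'|+b$ nodes of $\mathcal N_v\cap V'$ have the other color. This fails with probability at most $r^2e^{-b^2/r}$.

Every labeled node of $Z$ now hears a node of its own color, so it hears at most $r-1$ nodes outside its color class. A node of $A$ with $j\le i+t_0$ in-neighbors in $I\cup F$ hears at most
$$j+\frac{d-j}2+b\le\frac{d+i+t_0}2+b<r$$
nodes outside its class. Neither class is $r$-reachable, a contradiction.

**Second part.** The first part proves (5) unless $w:=k+u<r$. In that case $n<3r$ and $|V\setminus I|=r+w-1$.

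Form $S$ by selecting each node of $V\setminus I$ independently with probability $p=(r-b)/(r+w-1)$. By Hoeffding's inequality, with positive probability $1\le|S|\le r-1$ and every node outside $I$ hears at most $i+(1-p)(d-i)+b$ nodes outside $S$. By Lemma 1, this quantity is at least $r$. Since $w\ge\varepsilon r$, we obtain
$$d-i\ge\frac{(u-b)(r+w-1)}{w+b-1}=u+\frac{ur}w-o(r).$$
This completes the proof of (5). ∎

## VI. Construction for Arbitrary $n$

The bounds (5) can all be attained at once, which solves Problem 2.

**Theorem 2.** As $r\to\infty$, uniformly in $n=2r-1+k\ge 2r-1$,
$$a(n,r)=rn+\Big(1-\frac{\kappa^2}2+\kappa\ln\kappa\Big)r^2+o(r^2),\qquad\kappa=\min\{1,k/r\}.$$

*Proof.* Lemma 7 is the lower bound. For the upper bound, put $t=r+2b$. If $n\le2t$, then $\kappa=o(1)$ and Lemma 1 suffices. The case $n>3t$ follows from the case $n=3t$ by monotonicity of $\sigma$. So assume that $K=n-2t$ lies in $[1,t]$.

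**Construction.** Let $V=\{v_1,\dots,v_n\}$, and call $v_1,\dots,v_t$ hubs. Every other node hears exactly the hubs. For $1\le i\le t$, define
$$Z_i=\{v_j:j>\max\{i,K\}\},\qquad p_i=\frac{t-i}{|Z_i|-t}=f_{K/t}\Big(\frac{t-i}t\Big).$$
Form $Y_i\subseteq Z_i$ by selecting each node with probability $p_i$, with all choices independent. The hub $v_i$ hears $v_1,\dots,v_{i-1}$ and $Y_i$. Its expected in-degree is $i-1+p_i|Z_i|=t-1+p_it$.

Call $v_i$ *bad* for a set $S$ if $|Y_i\setminus S|<p_i|Z_i\setminus S|-b$, and *good* otherwise. For large $r$ we have $n\le4r$. The probability that some $S$ has at least $b$ bad hubs is therefore at most
$$4^ne^{-2b^3/n}=o(1).$$
Also, with probability $1-o(1)$, every in-degree is within $b$ of its expectation. Fix an outcome in which this holds and every set has fewer than $b$ bad hubs.

**Robustness.** The set $P=\{v_j:j>K\}$ has $2t$ nodes and contains every $Z_i$. Of two disjoint nonempty sets, one, say $S$, has at most $t$ nodes in $P$. Then $|Z_i\setminus S|\ge|Z_i|-t$, so each good hub satisfies $|Y_i\setminus S|\ge t-i-b$. There are three cases.

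1. If $S$ contains a good hub, let $v_i$ be the first one. At most $b-1$ earlier hubs lie in $S$. Hence $v_i$ hears at least $(i-b)+(t-i-b)=r$ nodes outside $S$.
2. If $S$ contains no good hub but contains a node that is not a hub, that node hears more than $t-b\ge r$ hubs outside $S$.
3. Otherwise $S$ consists of bad hubs, so $|S|<b$. Each of its nodes has in-degree at least $t-1-b$ and hears at least $r$ nodes outside $S$.

**Arc count.** The number of arcs is at most
$$nt+t\sum_{i=1}^tp_i+bt=rn+\psi(K/t)r^2+o(r^2).$$
Since $K/t=\kappa+o(1)$ and $\psi$ is uniformly continuous on $[0,1]$, the theorem follows. ∎

## VII. Comparison with Other Graphs

Two-way links cannot produce a superlinear saving. We check this with a variant of the swapping and peeling arguments of [7, Lemmas 1 and 2].

**Proposition 1.** An undirected $r$-robust graph on $n\ge2r-1$ nodes has at least $r(n+r)-n-1$ arcs.

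*Proof.* Choose a set $T$ of $n-r+1$ nodes spanning as many edges as possible. By Lemma 1, some $v\notin T$ has at least $r$ neighbors in $T$. Swapping $v$ with a node of $T$ cannot increase the number of spanned edges. So every node of $T$ has at least $r-1$ neighbors in $T$.

By Lemma 1 again, the other $r-1$ nodes can be moved into $T$ one at a time, each bringing at least $r$ edges. The number of arcs is therefore at least
$$(r-1)(n-r+1)+2r(r-1)=r(n+r)-n-1.\qquad∎$$

Table I compares leading terms. For circulant digraphs it uses in-degree $2r-1$, for which [3] guarantees $r$-robustness.

**Table I. Number of arcs divided by $r^2$, as $r\to\infty$.**

| Network | $n=2r$ | $n=2.5r$ | $n=3r$ |
|---|---|---|---|
| Circulant digraph [3] | 4 | 5 | 6 |
| Attachment to a complete graph [1] | 4 | 4.5 | 5 |
| Attachment to a MERG [1], [7] | 3 | 3.5 | 4 |
| Any undirected graph (Proposition 1) | $\ge3$ | $\ge3.5$ | $\ge4$ |
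| Optimal digraph (Theorem 2) | 3 | $3.028\ldots$ | 3.5 |

## VIII. Conclusion

For large $r$, one-way links improve the maximally robust graphs of Lee and Panagou by only $O(n)$ arcs. One robustness level lower they save $\Theta(n\log\log n)$ arcs, and at $n=3r$ they save asymptotically at least an eighth of the arcs of any undirected design. Our results are asymptotic, and the constants in Theorem 1 are far too large for practical network sizes. We leave open the exact value of $a(n,\lceil n/2\rceil)$ and the problem of finding explicit constructions that match Theorems 1 and 2.

## IX. Appendix

We prove Lemma 4. The division into size ranges follows Janzer and Sudakov [9]. Step 2 plays the role of the sunflower argument in [10], and its use of information is in the spirit of [13]. Entropy is measured with natural logarithms.

*Proof of Lemma 4.* Consider any $(q,20)$-sparse family, and give each point $x$ a weight $\lambda_x\in[0,1]$. Select the points independently with these probabilities. By Chebyshev's inequality, a member of total weight at least $4q$ is $q$-hit with probability at least $1/2$. Taking expectations in the definition of sparsity gives
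$$\Big|\Big\{M:\sum_{x\in M}\lambda_x\ge4q\Big\}\Big|\le40\sum_x\lambda_x, \tag{6}$$
where members are counted with multiplicity.

**Step 1: narrow ranges.** For $D\ge4q$, take $\lambda_x=4q/D$ in (6). At most $160qn/D$ members have size at least $D$. So the members with size in $[D,eD]$ have total size $O(qn)$.

**Step 2: wide ranges.** Put $g=1300q$, and suppose that $\Delta\ge e$ and $\ln(D/q)\ge25g\ln\Delta$. We claim that the members with size in $[D,D\Delta]$ have total size less than $2gn$.

Suppose instead that these $m$ members have total size $s\ge2gn$, and discard all other members. Divide the incidences at each point into groups of exactly $g$, discarding fewer than $g$ leftovers. Replace each group by a new point. New points in the same member come from distinct old points, so the new family is still $(q,20)$-sparse. It has $N$ points, each in exactly $g$ members, where $gN\ge s/2$. Its members have size at most $D\Delta$, and $m\le s/D\le2gN/D$.

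Select a set $T$ of new points, each independently with probability $p=1/(D\Delta)$. Let $\mathcal U$ be the collection of members that meet $T$. Since $p|M|\le1$, we have
$$p|M|/2\le\Pr(M\in\mathcal U)\le p|M|.$$
In particular, $\mathbb E|\mathcal U|\ge pgN/2$.

An indicator with mean $z$ has entropy at most $z\ln(e/z)$, and this function is increasing and concave on $[0,1]$. Subadditivity of entropy and Jensen's inequality give
$$H(\mathcal U)\le pgN\ln\frac{em}{pgN}\le pgN\ln(2e\Delta)\le3pgN\ln\Delta. \tag{7}$$

Let $\xi_x$ be the indicator of $x\in T$, and put $\rho_x=\Pr(x\in T\mid\mathcal U)$. The $\xi_x$ are independent and determine $\mathcal U$, so
$$H(\mathcal U)=H(T)-H(T\mid\mathcal U)\ge\sum_x\big(H(\xi_x)-H(\xi_x\mid\mathcal U)\big)=\sum_x\mathbb E\,\mathrm{KL}(\rho_x\|p). \tag{8}$$
Here $\mathrm{KL}$ is the relative entropy of two Bernoulli distributions. It satisfies
$$\mathrm{KL}(\rho\|p)\ge\max\{0,\ \rho\ln(\rho/(ep))\}.$$

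Call $x$ *exceptional* if $\rho_x>1/(8q)$, and let $\beta$ be the sum of $\rho_x$ over the exceptional points. For such a point,
$$\ln\frac{\rho_x}{ep}\ge\ln\frac{D\Delta}{8eq}\ge24g\ln\Delta.$$
Therefore (7) and (8) yield $\mathbb E\beta\le pN/8$.

Now condition on $\mathcal U$. Set $\lambda_x=0$ at exceptional points and $\lambda_x=8q\rho_x$ elsewhere. Every $M\in\mathcal U$ satisfies
$$\sum_{x\in M}\rho_x=\mathbb E\big(|M\cap T|\ \big|\ \mathcal U\big)\ge1.$$
Each point lies in $g$ members, so the exceptional points contribute more than $1/2$ to this sum for at most $2g\beta$ members. All other members of $\mathcal U$ have $\lambda$-weight at least $4q$. By (6),
$$|\mathcal U|-2g\beta\le320q\sum_x\rho_x.$$
Taking expectations gives $pgN/4\le320qpN$, that is, $g\le1280q$. This contradiction proves the claim.

**Step 3: counting ranges.** Members of size less than $4q$ contribute at most $4qn$. For the rest, define
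$$y_0=\ln4,\qquad y_{i+1}=y_i+\max\Big\{1,\frac{y_i}{25g}\Big\}.$$
The members with size in $[qe^{y_i},qe^{y_{i+1}}]$ contribute $O(qn)$. This follows from Step 1 if $y_i\le25g$, and from Step 2 otherwise.

Since $y_{i+1}+25g\ge(1+\frac1{50g})(y_i+25g)$, the sequence exceeds $\ln(n/q)$ after $O\big(1+q\ln(1+\frac1q\ln\frac nq)\big)$ steps. Multiplying by $O(qn)$ proves the lemma. ∎
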